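# How Many Variables per Cell Does a Wake Need? Tight Bounds for Monotone Stencil Models of Gaussian Wakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EndoWake model of Fischetti and Fischetti writes wakes into a mixed-integer linear program with one wind variable per cell and scenario. Its certificates refer to this surrogate, which differs from the Gaussian wake it is calibrated on. We determine, up to constant factors, how many variables per cell are needed to close the difference. We consider all *monotone stencil models*, in which every cell of a propagation plane applies the same order-preserving local rule. The reference is a Gaussian wake with fixed parameters, cut off outside a fixed cone, under linear, root-sum-square or product superposition. On $L$ planes, with $L$ large, reproducing the deficit at every turbine within a relative error $\varepsilon\in[1/L,1/2]$ takes $\Theta(\log L\,\log(1/\varepsilon))$ variables per cell. Under root-sum-square superposition and a cubic power curve, reproducing the energy within $\varepsilon$ per turbine takes $\Theta(\log^2(1/\varepsilon))$ variables per cell, for small $\varepsilon$ and every $L\ge1/\varepsilon$. The lower bounds allow nonlinear and discontinuous rules and stencils of any finite width. The upper bounds use linear rows with non-negative coefficients, and the dual bounds of the resulting model are valid for the reference itself. The results are asymptotic, and the constants are far apart.

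**Keywords:** Discrete optimization; wind farm layout optimization; wake modeling; formulation size; Borsuk–Ulam theorem.

## 1 Introduction

In *Wind Farm Layout Optimization* one chooses positions for turbines, each of which slows the wind for those behind it. Most integer programming models tabulate this effect for every pair of sites, so their size is quadratic (Donovan, 2005; Turner et al., 2014). Fischetti and Fischetti (2026a) took another route. In their *EndoWake* model, each cell carries one wind variable per scenario, bounded by linear rows that read a few cells just upwind. The resulting Mixed-Integer Linear Programming (MILP) model has linear size. Its wind field is also *antitone*: adding a turbine never speeds up the wind. Their band inequalities and upwind cuts depend on this property, as do the tile columns of Fischetti and Fischetti (2026c).

All these certificates concern the surrogate. EndoWake is fitted to the Gaussian wake of Bastankhah and Porté-Agel (2014), with a residual of 7.7%, and Fischetti and Fischetti (2026b) point out two defects that no recalibration removes. The stencil wake widens like the square root of the distance and decays exponentially, whereas the Gaussian wake widens linearly and decays polynomially. One may hope to cure this with a wider stencil, a nonlinear rule, or a few auxiliary variables per cell. We determine what such a cure must cost.

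We call the variables of a cell its *layers*. Throughout, a model applies one order-preserving local rule to all cells of a plane, and the reference is the Gaussian wake cut off outside a fixed cone. We contribute three results.

- *A lower bound that needs no linearity or continuity.* On a sufficiently long grid, a model with too few layers ranks two layouts in the wrong order for a turbine downwind of them (Proposition 1). In particular, no fixed number of layers keeps all deficits within a relative error of 50% on grids of every length.

- *A layered formulation of any accuracy.* We give linear rows with non-negative coefficients that reproduce the reference within a relative error $\varepsilon$ on $L$ planes, using $O(\log L\,\log(1/\varepsilon))$ layers (Proposition 2). The construction covers axial and oblique winds. It keeps antitonicity and never overestimates the deficit at a turbine, so its dual bounds hold for the reference (Corollary 1).

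- *Matching orders.* For large $L$ and $1/L\le\varepsilon\le1/2$, this number of layers is optimal up to a constant factor (Theorem 1). If only the energy has to be right, within $\varepsilon$ per turbine, the optimal number is $\Theta(\log^2(1/\varepsilon))$ for small $\varepsilon$ and all $L\ge1/\varepsilon$. This second result assumes root-sum-square superposition and a cubic power curve (Theorem 2).

These are statements about orders of growth. The constants are too far apart to guide the choice of a model on a $24\times24$ grid, and we report no computational experiments.

Section 2 discusses earlier work, and Section 3 defines the reference and the class of models. Section 4 proves the lower bound and Section 5 gives the construction. Section 6 combines them, and Section 7 lists what remains open.

## 2 Related work

The closest work consists of the three EndoWake papers. They introduce the model, calibrate it, and identify the two defects above. They do not bound the size of an endogenous model of prescribed accuracy, and we know of no such bound elsewhere.

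For linear approximation in one dimension, the product $\log L\,\log(1/\varepsilon)$ is familiar. It arises when powers are approximated by sums of exponentials (Braess and Hackbusch, 2005; Beylkin and Monzón, 2010), and as a bound on the numerical rank of Cauchy and Hankel matrices (Beckermann and Townsend, 2017). The order $\log^2(1/\varepsilon)$ goes back to Newman (1964), and Dvijotham et al. (2024) use it to stream a power-law convolution in small memory. Cao (2026) and Song (2026) study power-law memory in sequence models. From this literature we borrow geometrically spaced nodes, the associated product estimate, and the Laplace integral for a power. Rank bounds do not apply to EndoWake, whose sweep takes the smaller of two right-hand sides and is therefore nonlinear.

For nonlinear encodings, the standard lower bound uses the Borsuk–Ulam theorem (DeVore et al., 1989). It requires a continuous encoder on a continuum of inputs. Qureshi (2026), who applies it to recurrent states, notes that it does not automatically extend to a finite input alphabet. Our inputs are binary, so one real number could store an entire layout. For the same reason, memory bounds in bits for decaying sums (Cohen and Strauss, 2006) do not bound a number of variables. Our argument replaces continuity by order preservation, the property behind antitonicity.

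On the constructive side, requiring non-negative coefficients can greatly increase the dimension of a linear system (Benvenuti and Farina, 2004). We combine Erlang's method of stages (see Neuts, 1981) with propagation along two lattice directions, as in the two-dimensional systems of Roesser (1975). What is new is that a whole two-dimensional expanding wake can be produced in this way, by a local non-negative stencil, within a constant factor of the lower bound.

## 3 The reference wake, and monotone stencil models

**The grid.** We fix one wind scenario, measure lengths in cells, and measure speeds as fractions of the free stream. The cells are the pairs $c=(t,y)$ with $1\le t\le L$ and $y\in\mathbb Z$. Cells with the same $t$ form a *plane*. A *feasible layout* is a finite set $X$ of cells at pairwise distance at least $p$, a positive integer, and $x$ denotes its indicator vector. Planes are laterally unbounded, so that edges play no role. Finite sites are treated in Section 6.

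**The reference wake.** The wind blows in the direction $(\cos\theta,\sin\theta)$, with $|\theta|\le\pi/4$. For an offset $v=(t,y)$, the downwind distance, the crosswind distance and the wake width are

$$
\xi(v)=t\cos\theta+y\sin\theta,\qquad \eta(v)=y\cos\theta-t\sin\theta,\qquad \sigma(v)=\sigma_0+k^*\xi(v),
$$

where $\sigma_0,k^*>0$. A stencil can only reach a cone. We therefore fix integers $r_-<\tan\theta<r_+$ with $\xi(1,r_\pm)>0$, and put

$$
\Gamma=\{(t,y)\in\mathbb Z^2:\ t\ge1,\ r_-t\le y<r_+t\}.
$$

An offset is *admissible* if it lies in $\Gamma$ and has length at least $p$. At an admissible offset, one turbine causes the deficit

$$
g(v)=\Bigl(1-\sqrt{1-\tau/\sigma(v)^2}\Bigr)\exp\Bigl(-\frac{\eta(v)^2}{2\sigma(v)^2}\Bigr). \tag{1}
$$

Here $\tau=C_TD^2/8>0$, where $C_T$ is the thrust coefficient and $D$ the rotor diameter. Outside $\Gamma$ we set $g=0$.

Our standing assumption is that $\sigma(v)^2>\tau$ at every admissible offset. Since $\sigma$ tends to infinity in $\Gamma$, the maximum $A_0$ of $\tau/\sigma^2$ over these offsets is then smaller than one.

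The axial setting of EndoWake has $\theta=0$, $D=1$, $p=3$, $C_T=8/9$ and $k^*=0.04$, and the usual initial width is $\sigma_0=0.2\sqrt2$. Its five-point stencil corresponds to $r_\pm=\pm2$. Admissible offsets then have $t\ge2$, and the assumption holds. The cut-off is negligible in this setting: at every discarded downwind offset of length at least $p$, the exponential in (1) is below $10^{-18}$.

**Superposition.** At a turbine $c\in X$, the *load* and the *deficit* are

$$
S_c=\sum_{u\in X}h(c-u),\qquad \delta_c=\psi(S_c),
$$

where $h$ and $\psi$ are given by one of three rules.

| rule | $h$ | $\psi(S)$ | $\kappa$ |
|---|---|---|---|
| linear (Lissaman, 1979) | $g$ | $\min\{1,S\}$ | 1 |
| root-sum-square (Katic et al., 1986) | $g^2$ | $\min\{1,\sqrt S\}$ | 2 |
| product (Lanzilao and Meyers, 2022) | $-\log(1-g)$ | $1-e^{-S}$ | 1 |

In each case $\psi$ is concave and non-decreasing, and $\psi(0)=0$. The exponent $\kappa$ describes weak wakes: $h=g^\kappa(1+O(g))$ and $\psi(S)^\kappa=S(1+O(S))$ near zero. With a cubic power curve, the *energy* of a layout is $E(X)=\sum_{c\in X}(1-\delta_c)^3$, in units of the free-stream power of one turbine.

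All constants below depend only on the rule and on $p,\theta,r_\pm,\sigma_0,k^*,\tau$. Logarithms are natural unless a base is shown.

**Monotone stencil models.** A model with $m\ge1$ layers assigns a state $d_c\in\mathbb R^m$ to each cell. An auxiliary plane $t=0$ has zero states and no turbines. On the other planes,

$$
d_{(t,y)}=F_t\Bigl(\bigl(d_{(t-1,y+j)},\,x_{(t-1,y+j)}\bigr)_{|j|\le r},\ x_{(t,y)}\Bigr),\qquad
\tilde\delta_{(t,y)}=G_t\bigl(d_{(t,y)}\bigr)\in[0,1]. \tag{2}
$$

The value $\tilde\delta_c$ is the predicted deficit, and $\tilde E(X)=\sum_{c\in X}(1-\tilde\delta_c)^3$ is the predicted energy. We require only that $r$ be finite and that $F_t$ and $G_t$ be non-decreasing in every argument. The rules may change from plane to plane, and the whole model may depend on $L$ and on the accuracy sought.

By induction on $t$, all states are non-decreasing in $x$. This is antitonicity, written in terms of deficits. EndoWake, with kernel $K$, recovery rate $\gamma$ and rotor factor $\rho$, is the one-layer model

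$$
d_{(t,y)}=\max\Bigl\{(1-\gamma)\sum_{j=-2}^{2}K_j\,d_{(t-1,y+j)},\ \ \rho\,d_{(t-1,y)}+x_{(t-1,y)}-\rho\Bigr\}.
$$

The class also allows any number of such rows per variable, integer-valued layers, and changes of coordinate such as the cube used by Fischetti and Fischetti (2026c).

**Accuracy.** Let $m_{\rm def}(L,\varepsilon)$ be the least number of layers of a model on $L$ planes such that

$$
|\tilde\delta_c-\delta_c|\le\varepsilon\,\delta_c\qquad\text{for every feasible }X\text{ and every }c\in X. \tag{3}
$$

Let $m_{\rm en}(L,\varepsilon)$ be the least number of layers of a model such that

$$
|\tilde E(X)-E(X)|\le\varepsilon\,|X|\qquad\text{for every feasible }X. \tag{4}
$$

A first obstruction is visible on the calibration window. Behind an isolated turbine, EndoWake multiplies the total deficit of a plane by $1-\gamma$ at each step, whatever the kernel. In the axial setting, the totals of (1) at distances 3, 7 and 12 are $0.4787$, $0.2751$ and $0.1922$. Geometric interpolation of the outer two gives $0.3191$ at distance 7, so every calibration misses one of the three totals by more than 7%.

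The underlying cause is the following power law. By the *row* on plane $t$ we mean the set $\{t\}\times p\mathbb Z$.

**Lemma 1 (Load of a row).** *Let $a=2\kappa-1\in\{1,3\}$. There is a constant $\mu>0$ such that, for $t\ge p$,*

$$
\sum_{y\in p\mathbb Z}h(t,y)=\mu\,t^{-a}\bigl(1+O(1/t)\bigr).
$$

*Proof.* For $(t,y)\in\Gamma$ put $s=y/t$, $\xi_1(s)=\xi(1,s)$ and $\eta_1(s)=\eta(1,s)$. The affine function $\xi_1$ is positive on $[r_-,r_+]$. Uniformly in $s$, we thus have $\sigma=k^*t\,\xi_1(1+O(1/t))$ and $\eta/\sigma=\eta_1/(k^*\xi_1)+O(1/t)$. Substitution in (1) gives

$$
h(t,y)=t^{-2\kappa}\,g_\infty(s)^\kappa\bigl(1+O(1/t)\bigr),\qquad
g_\infty=\frac{\tau}{2(k^*\xi_1)^2}\exp\Bigl(-\frac{\eta_1^2}{2(k^*\xi_1)^2}\Bigr). \tag{5}
$$

The function $g_\infty$ is positive and smooth on $[r_-,r_+]$. The sum over $y$ is a Riemann sum of step $p/t$, and the claim follows with $\mu=p^{-1}\int_{r_-}^{r_+}g_\infty^\kappa$. ∎

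## 4 A lower bound

The argument compares layouts made of rows, grouped in $n$ blocks at geometrically increasing distances upwind of an empty plane. Such a layout has lateral period $p$, so the model summarizes it by $pm$ numbers on that plane. If $n>pm$, we find two very different ways of filling the blocks such that the summary of the first is componentwise at most that of the second. The model must then prefer the first, at least weakly, at every distance downwind. The power law of Lemma 1 supplies a distance at which the reference prefers the second.

### 4.1 Order preservation in place of continuity

We use the Borsuk–Ulam theorem: a continuous map from the unit sphere of $\mathbb R^n$ to $\mathbb R^{n-1}$ takes the same value at some pair of antipodal points (Matoušek, 2003). By radial projection, the sphere may be replaced by the boundary of the cube. Floors, ceilings and inequalities between vectors are componentwise.

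**Lemma 2 (Ordered collision).** *Let $N_1,\dots,N_n$ be positive integers, and let $\Phi:\prod_k\{0,\dots,N_k\}\to\mathbb R^{n-1}$ be non-decreasing. There is $z\in\mathbb R^n$ with $\|z\|_\infty=1$ such that the vectors $\nu^\pm$ defined by $\nu^\pm_k=N_k(1\pm z_k)/2$ satisfy*

$$
\Phi(\lfloor\nu^+\rfloor)\le\Phi(\lceil\nu^-\rceil)\qquad\text{and}\qquad\Phi(\lfloor\nu^-\rfloor)\le\Phi(\lceil\nu^+\rceil).
$$

*Proof.* Given $\nu\in\prod_k[0,N_k]$, round its coordinates independently: up with probability equal to the fractional part, and down otherwise. Let $\bar\Phi(\nu)$ be the expectation of $\Phi$ at the rounded point. This is the piecewise multilinear interpolant of $\Phi$, so it is continuous. Since $\Phi$ is non-decreasing,

$$
\Phi(\lfloor\nu\rfloor)\le\bar\Phi(\nu)\le\Phi(\lceil\nu\rceil).
$$

The Borsuk–Ulam theorem, applied to $z\mapsto\bar\Phi(\nu^+)$, gives a point $z$ with $\bar\Phi(\nu^+)=\bar\Phi(\nu^-)$. Both inequalities follow. ∎

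### 4.2 The reference separates the blocks

Call $(\omega,\chi)$ a *contrast pair* if either $\omega>0$ and $\chi=e^{-23/\omega}/6$, or $\omega=12$ and $\chi=12/13$. The number $\omega$ will be the logarithmic spacing of the blocks, and $\chi$ the relative difference that the reference is sure to detect.

**Lemma 3 (Contrast).** *Let $(\omega,\chi)$ be a contrast pair, $a\in\{1,3\}$ and $T_1>0$. Put $T_k=T_1e^{(k-1)\omega}$ and $\Lambda=1+2\pi/\omega$. For $z\in\mathbb R^n$ and real $t>0$, define*

$$
f_z(t)=\sum_{k=1}^n z_k\,\frac{\sqrt{T_k}\;t^{a-1/2}}{(t+T_k)^a},\qquad f=f_{(1,\dots,1)}.
$$

*Then $f(t)\le\Lambda/2$ for all $t$. Moreover, if $\|z\|_\infty=1$, there is $t\in[T_1,T_n/\chi^2]$ with $|f_z(t)|\ge\chi f(t)$.*

*Proof.* The sum of a non-negative unimodal function over a progression of step $\omega$ is at most its maximum plus $1/\omega$ times its integral. Since $\int_{\mathbb R}\operatorname{sech}(u/2)\,du=2\pi$, we obtain

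$$
f(t)\le\sum_k\frac{\sqrt{tT_k}}{t+T_k}=\frac12\sum_k\operatorname{sech}\frac{\log t-\log T_k}{2}\le\frac\Lambda2. \tag{6}
$$

Fix $k$ with $|z_k|=1$. For the pair $(12,12/13)$, take $t=T_k$. The $k$th term of $f$ is $2^{-a}\ge1/8$, and the other terms total at most $2\sum_{j\ge1}e^{-6j}<1/200$. Hence

$$
\frac{|f_z(t)|}{f(t)}\ge\frac{1/8-1/200}{1/8+1/200}=\frac{12}{13}.
$$

For the other pairs, let $\lambda$ be the maximum of $|f_z|$ on $[T_1,\infty)$. It is attained because $f_z$ vanishes at infinity. Put

$$
\varphi(t)=\sum_l\frac{z_l\sqrt{T_l}}{t+T_l}.
$$

If $a=1$, then $\varphi=t^{-1/2}f_z$. If $a=3$, then $\varphi''=2t^{-5/2}f_z$, and two integrations from infinity give $|\varphi(t)|\le\frac83\lambda t^{-1/2}$ for $t\ge T_1$. In both cases $|\varphi(T_j)|\le3\lambda T_j^{-1/2}$ for all $j$.

The values $\varphi(T_j)$ are obtained from the numbers $z_l\sqrt{T_l}$ by the Cauchy matrix $\bigl(1/(T_j+T_l)\bigr)$. Its inverse has entries $b_jb_l/(T_j+T_l)$, where

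$$
b_j=2T_j\prod_{l\ne j}\frac{T_j+T_l}{T_j-T_l}
$$

(Schechter, 1959). The factors of the product have modulus $\coth(|j-l|\omega/2)$. As $\log\coth$ is positive and decreasing,

$$
|b_j|\le2T_j\exp\Bigl(\frac2\omega\int_0^\infty\log\coth\frac u2\,du\Bigr)=2T_j\,e^{\pi^2/(2\omega)}.
$$

Solving for $z_k$ and using (6), we get

$$
1=|z_k|\le12\lambda\,e^{\pi^2/\omega}\sum_j\frac{\sqrt{T_kT_j}}{T_k+T_j}\le6\lambda\Lambda\,e^{\pi^2/\omega}.
$$

Since $\Lambda\le e^{2\pi/\omega}$ and $\pi^2+4\pi<23$, it follows that $\lambda\ge\Lambda\chi$. At a point $t$ attaining $\lambda$, we therefore have $|f_z(t)|\ge\chi f(t)$ by (6). At the same point,

$$
\Lambda\chi\le\lambda\le\sum_l\sqrt{T_l/t}\le\frac{\sqrt{T_n/t}}{1-e^{-\omega/2}}\le\Lambda\sqrt{T_n/t},
$$

so $t\le T_n/\chi^2$. ∎

### 4.3 Two layouts ranked in the wrong order

Rows are infinite, but $\delta_c$ and $\tilde\delta_c$ each depend on finitely many cells. They are therefore defined for unions of rows, and they do not change when the rows are truncated far enough from $c$.

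**Proposition 1 (Wrong ranking).** *There is a constant $L_0$ with the following property. Let $L\ge L_0$, let $(\omega,\chi)$ be a contrast pair with $\chi\ge L^{-1/10}$, and consider a monotone stencil model on $L$ planes with*

$$
m\le\frac{\log L}{4p\,\omega}.
$$

*Then there are two unions of rows $X^+$ and $X^-$, each respecting the minimum separation and both ending with the same row. At the turbines of that row, their predicted deficits $\tilde\delta^\pm$ and true deficits $\delta^\pm$ satisfy*

$$
\tilde\delta^+\le\tilde\delta^-,\qquad
(\delta^-)^2\le\frac{1-0.9\chi}{1+0.9\chi}\,(\delta^+)^2,\qquad
L^{-2}\le\delta^+\le\tfrac12. \tag{7}
$$

*Proof.* Put $n=pm+1$, $T_1=L^{1/4}$, $T_k=T_1e^{(k-1)\omega}$ and $N_k=\lfloor\sqrt{T_k}\rfloor$. The bound on $m$ gives $T_n\le L^{1/2}$. The bound on $\chi$ gives $\omega\ge\min\{12,\,230/\log L\}$, and hence $\Lambda=O(\log L)$.

*The layouts.* Let $t_0=\lfloor L/2\rfloor$. Block $k$ consists of the rows on the planes

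$$
t_0-\lceil T_k\rceil-pi,\qquad i=0,\dots,N_k-1.
$$

For large $L$ these planes lie in the grid, and $T_{k+1}-T_k\ge\omega T_k\ge pN_k+1$. Any two of the rows are thus at least $p$ planes apart. For an integer vector $\nu$ with $0\le\nu_k\le N_k$, let $X(\nu)$ contain the first $\nu_k$ rows of block $k$, for every $k$.

All cells of a plane apply the same rule, so the states under $X(\nu)$ have period $p$ in $y$. The states on plane $t_0$ are therefore described by a vector $\Phi(\nu)\in\mathbb R^{pm}$, which is non-decreasing in $\nu$.

Take $z$ from Lemma 2, and then $t$ from Lemma 3. The conclusion of Lemma 2 is symmetric in $\pm z$, so we may assume $f_z(t)\ge\chi f(t)$. Note that $L^{1/4}\le t\le L^{7/10}$. Let $X^+$ and $X^-$ be obtained from $X(\lfloor\nu^+\rfloor)$ and $X(\lceil\nu^-\rceil)$, respectively, by adding the row on plane $t_0+\lceil t\rceil\le L$.

*The predicted deficits.* On plane $t_0$, the states under $X^+$ are at most those under $X^-$, by Lemma 2. From that plane on, the two layouts coincide. By (2) the inequality persists on all later planes, which gives $\tilde\delta^+\le\tilde\delta^-$.

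*The true deficits.* A row of block $k$ lies at distance $(t+T_k)(1+O(L^{-1/8}))$ from the last row. The number of such rows in $X^\pm$ is $\sqrt{T_k}\,\bigl((1\pm z_k)/2+O(L^{-1/8})\bigr)$. Put

$$
S_0=\frac\mu2\sum_k\frac{\sqrt{T_k}}{(t+T_k)^a}=\frac\mu2\,t^{1/2-a}f(t).
$$

By Lemma 1, the loads on the last row are $S_0\bigl(1\pm f_z(t)/f(t)+O(L^{-1/8})\bigr)$. By (6), $S_0=O(L^{-1/8}\log L)$, so these loads are small. Using $\psi(S)^\kappa=S(1+O(S))$, we obtain

$$
(\delta^\pm)^\kappa=S_0\Bigl(1\pm\frac{f_z(t)}{f(t)}+O(L^{-1/8}\log L)\Bigr).
$$

The implied constant depends on the fixed data alone. For large $L$, the error term is at most $\chi/10$ in modulus. Hence $(\delta^+)^\kappa\ge(1+0.9\chi)S_0$ and $(\delta^-)^\kappa\le(1-0.9\chi)S_0$. As $\kappa\le2$, this gives the second part of (7).

Finally, $S_0\ge\frac\mu2L^{-a}$ and $a/\kappa\le3/2$, while $S_0$ tends to zero. The third part of (7) follows for large $L$. ∎

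Two comments concern the hypotheses. First, order preservation cannot simply be dropped. With arbitrary rules in (2), one layer can store an integer code for all the turbines that a cell depends on, and the model is then exact.

Second, negative coefficients do not help a linear model. Suppose that each $F_t$ is affine, with arbitrary signs, and that $G_t$ is a non-decreasing function of a linear form. The value of this form on the last row is affine in $\Phi$. Since $\bar\Phi(\nu^+)=\bar\Phi(\nu^-)$, some rounding of $\nu^+$ gives it a value no larger than some rounding of $\nu^-$ does. The estimates of the true deficits hold for every rounding, so Proposition 1 covers these models too.

## 5 A layered formulation

We carry the load of a turbine to a cell along a route with one turn. The route first runs parallel to one edge of $\Gamma$, and then parallel to the other. Along each leg the load moves through a chain of layers, which acts as a rough clock for the length of the leg. The shape of the wake is stored in the coefficients that connect the two chains at the turn. We must show that these coefficients can be non-negative and that short chains suffice.

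Let $v_e=(1,e)$ for the integers $e\in[r_-,r_+]$, and write $v_\pm=v_{r_\pm}$. Every $v=(t,y)\in\Gamma$ has a unique representation

$$
v=i\,v_++v_e+j\,v_-,\qquad i,j\in\mathbb Z_{\ge0},\quad r_-\le e<r_+. \tag{8}
$$

Indeed, $i$ and $e-r_-$ are the quotient and remainder of $y-r_-t$ on division by $r_+-r_-$, and $j=t-1-i$. Conversely, every vector of the form (8) lies in $\Gamma$.

For fixed $e$, we regard $\sigma$ and $\eta$ as affine functions of $(i,j)$. We call a polynomial *positive* if all its coefficients are non-negative.

### 5.1 Two expansions with non-negative coefficients

**Lemma 4 (Rational form of the wake).** *There are constants $C_1>0$ and $\zeta>1$ such that, for every integer $M\ge2$ and every $e$, some positive polynomial $\Pi_e$ of degree at most $2M$ satisfies*

$$
(1-C_1\zeta^{-M})\,h(v)\le\frac{\Pi_e(i,j)}{\sigma(v)^{2M}}\le h(v)
$$

*at every admissible offset of the form (8).*

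*Proof.* Let $R$ be the maximum of $|\eta(v_e)|/(k^*\xi(v_e))$ over $r_-\le e\le r_+$. Then $\sigma$, $R\sigma+\eta$ and $R\sigma-\eta$ are positive polynomials in $(i,j)$ of degree at most one. Put

$$
A=\frac{\tau}{\sigma^2}\in(0,A_0],\qquad Q=\frac{(R\sigma+\eta)(R\sigma-\eta)}{2\sigma^2}\in[0,R^2/2].
$$

In these variables,

$$
g=\exp(-R^2/2)\,\bigl(1-\sqrt{1-A}\bigr)\exp(Q).
$$

The functions $1-\sqrt{1-A}$, $\exp(Q)$ and $-\log(1-g)$ have non-negative Taylor coefficients. Under each rule, $h$ is therefore a power series $H(A,Q)$ with non-negative coefficients. The series is divisible by $A^\kappa$, and the coefficient $h_0$ of the monomial $A^\kappa$ is strictly positive.

At the point $(A_0,R^2/2)$ we have $A<1$ and $g<1$. For some $\zeta>1$, both inequalities still hold at $(\zeta A_0,\zeta R^2/2)$, so the series converges there. Its terms of total degree above $M$ add up to at most

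$$
\zeta^{-M}H(\zeta A,\zeta Q)\le\zeta^{-M}(A/A_0)^\kappa\,H(\zeta A_0,\zeta R^2/2).
$$

Since $h\ge h_0A^\kappa$, dropping these terms loses at most $C_1\zeta^{-M}h$, for a constant $C_1$.

Each remaining monomial $A^kQ^l$ is a positive polynomial of degree at most $2l$ divided by $\sigma^{2(k+l)}$, with $k+l\le M$. Bringing all of them to the denominator $\sigma^{2M}$ gives $\Pi_e$. ∎

It remains to treat the denominator, whose exponent grows with the accuracy. The next lemma uses only one decay rate for each doubling of the wake width.

**Lemma 5 (One rate per doubling).** *Let $N\ge1$ be an integer, let $0<\sigma_-\le\sigma_+$, and put $J=\lceil\log_2(32\sigma_+/\sigma_-)\rceil$. There are rates $s_1,\dots,s_J>0$ and positive polynomials $P_1,\dots,P_J$ of degree at most $4N$ such that*

$$
1-3\cdot2^{-N}\le\sigma^N\sum_{q=1}^JP_q(\sigma)\exp(-s_q\sigma)\le1.
$$

*The left inequality holds for $\sigma\in[\sigma_-,\sigma_+]$, and the right one for all $\sigma>0$.*

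*Proof.* Put $s_q=2^qN/(8\sigma_+)$ for $q=0,\dots,J$, and

$$
P_q(\sigma)=\int_{s_{q-1}}^{s_q}\frac{s^{N-1}}{(N-1)!}\sum_{k=0}^{4N}\frac{\bigl((s_q-s)\sigma\bigr)^k}{k!}\,ds.
$$

These polynomials are positive. If $Y_w$ denotes a Poisson variable of mean $w$, the quantity to be estimated equals

$$
\sum_{q=1}^J\int_{s_{q-1}}^{s_q}\frac{\sigma^Ns^{N-1}\exp(-s\sigma)}{(N-1)!}\;\Pr\bigl[Y_{(s_q-s)\sigma}\le4N\bigr]\,ds.
$$

The fraction is a probability density in $s$, which proves the upper bound.

Under this density, $Z=s\sigma$ has the Gamma distribution of shape $N$ and rate one, so $\mathbb E\exp(Z/2)=2^N$. For $\sigma\in[\sigma_-,\sigma_+]$ we have $s_0\sigma\le N/8$ and $s_J\sigma\ge4N$. On the $q$th interval we also have $s_q-s\le s$. The quantity therefore falls short of one by at most

$$
\Pr[Z<N/8]+\Pr[Z>4N]+\Pr[Y_Z>4N].
$$

The first term is at most $(N/8)^N/N!\le(3/8)^N$. By Markov's inequality, the second is at most $2^N\exp(-2N)$. Since $\mathbb E(3/2)^{Y_w}=\exp(w/2)$, the third is at most $(2/3)^{4N}2^N=(32/81)^N$. Each of the three is below $2^{-N}$. ∎

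### 5.2 The propagation rows

For each $q=1,\dots,J$ we introduce two chains of layers, $U^{q,k}$ and $W^{q,k}$, with $k=0,\dots,5N$. The rows are

$$
U^{q,k}_c\ \ge\ \alpha_q\,U^{q,k}_{c-v_+}+(1-\alpha_q)\,U^{q,k-1}_{c-v_+}+\mathbf 1_{\{k=0\}}\,x_c, \tag{9}
$$

$$
W^{q,l}_c\ \ge\ \beta_q\,W^{q,l}_{c-v_-}+(1-\beta_q)\,W^{q,l+1}_{c-v_-}+\sum_{e=r_-}^{r_+-1}\sum_{k=0}^{5N}C^{q,e}_{kl}\,U^{q,k}_{c-v_e}, \tag{10}
$$

where $0<\alpha_q,\beta_q<1$ and $C^{q,e}_{kl}\ge0$. Layers with an index out of range are zero. The predicted load and deficit are

$$
\tilde S_c=\sum_qW^{q,0}_c,\qquad\tilde\delta_c=\psi(\tilde S_c).
$$

The right-hand sides have non-negative coefficients, and they read layers of the preceding plane only. By induction on the planes, the least solution of (9)–(10) is obtained by one sweep with equality. This sweep is a monotone stencil model. In the axial setting of Section 3, it fits within the five-point stencil of EndoWake.

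**Proposition 2 (Layered formulation).** *Let $L\ge2$ and $0<\varepsilon\le1/2$. The coefficients of (9)–(10) can be chosen with $O(\log L\,\log(1/\varepsilon))$ layers and $O(\log L\,\log^2(1/\varepsilon))$ nonzeros per cell so that, on a grid of any length, the sweep gives $\tilde S_c=\sum_{u\in X}\tilde h(c-u)$, where*

*(a) $\tilde h=0$ outside $\Gamma$, and $0\le\tilde h\le h$ at every admissible offset;*

*(b) $\tilde h\ge(1-\varepsilon)h$ at every admissible offset $(t,y)$ with $t\le L$.*

*Proof.* Choose $M=O(\log(1/\varepsilon))$, $M\ge2$, with $C_1\zeta^{-M}+3\cdot4^{-M}\le\varepsilon$. Apply Lemma 5 with $N=2M$, $\sigma_-=\sigma_0$ and $\sigma_+=\sigma_0+k^*L\max\{\xi(v_+),\xi(v_-)\}$. Then $J=O(\log L)$. For $v$ as in (8), define

$$
\tilde h(v)=\Pi_e(i,j)\sum_{q=1}^JP_q(\sigma(v))\exp(-s_q\sigma(v)),
$$

and set $\tilde h=0$ outside $\Gamma$. Lemmas 4 and 5 give (a) and (b).

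We now choose the coefficients. Let $\alpha_q=\exp(-s_qk^*\xi(v_+))$ and $\beta_q=\exp(-s_qk^*\xi(v_-))$. The $q$th term of $\tilde h$ is then $\alpha_q^{\,i}\beta_q^{\,j}$ times a positive polynomial in $(i,j)$ of degree at most $5N$. Write

$$
B_k(i;\alpha)=\binom ik(1-\alpha)^k\alpha^{i-k}.
$$

By the expansion in Stirling numbers of the second kind, a power $i^n$ is a non-negative combination of $\binom i0,\dots,\binom in$. Moreover, $\binom ik\alpha^i$ is a positive constant multiple of $B_k(i;\alpha)$. Hence there are numbers $C^{q,e}_{kl}\ge0$ with

$$
\tilde h(v)=\sum_{q=1}^J\sum_{k,l=0}^{5N}B_k(i;\alpha_q)\,C^{q,e}_{kl}\,B_l(j;\beta_q). \tag{11}
$$

We use these numbers in (10).

To see what the sweep computes, note that $B_k(0;\alpha)=\mathbf 1_{\{k=0\}}$ and

$$
B_k(i+1;\alpha)=\alpha B_k(i;\alpha)+(1-\alpha)B_{k-1}(i;\alpha).
$$

By (9), a turbine at $u$ thus contributes $B_k(i;\alpha_q)$ to $U^{q,k}$ at the cell $u+iv_+$. By (10), a unit that enters $W^{q,l}$ at a cell $c'$ contributes $B_l(j;\beta_q)$ to $W^{q,0}$ at $c'+jv_-$. The representation (8) is unique, so the total contribution of $u$ to $\tilde S_c$ is given by (11) at $v=c-u$. Contributions add by linearity.

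There are $2J(5N+1)$ layers and $O(JN^2)$ nonzeros per cell. ∎

## 6 Tight bounds

We can now determine the orders of the two quantities defined in Section 3.

**Theorem 1 (Accuracy in the deficits).** *Under the assumptions of Section 3, and for each of the three superposition rules, there are constants $C$ and $L_1$ such that, for all $L\ge L_1$ and $1/L\le\varepsilon\le1/2$,*

$$
\frac{1}{1840\,p}\,\log L\,\log\frac1\varepsilon\ \le\ m_{\rm def}(L,\varepsilon)\ \le\ C\log L\,\log\frac1\varepsilon.
$$

*Proof.* In a feasible layout, the offset between two turbines is either admissible or outside $\Gamma$. Proposition 2 therefore gives $(1-\varepsilon)S_c\le\tilde S_c\le S_c$ at every turbine. As $\psi$ is concave and non-decreasing with $\psi(0)=0$,

$$
(1-\varepsilon)\,\delta_c\le\tilde\delta_c\le\delta_c. \tag{12}
$$

This proves the upper bound.

Now let a model satisfy (3), and suppose that Proposition 1 applies to it with a pair $(\omega,\chi)$. Truncating the rows, we obtain from (3) and (7) that

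$$
(1-\varepsilon)\,\delta^+\le\tilde\delta^+\le\tilde\delta^-\le(1+\varepsilon)\,\delta^-.
$$

Since $\delta^+>0$, the second part of (7) gives

$$
\Bigl(\frac{1-\varepsilon}{1+\varepsilon}\Bigr)^2\le\frac{1-0.9\chi}{1+0.9\chi},\qquad\text{that is,}\qquad 0.9\chi\le\frac{2\varepsilon}{1+\varepsilon^2}. \tag{13}
$$

Consequently, every contrast pair with $\chi\ge L^{-1/10}$ that violates (13) forces $m>\log L/(4p\omega)$.

The pair $(12,12/13)$ violates (13) for every $\varepsilon\le1/2$, so $m>\log L/(48p)$. This proves the claim for $\varepsilon\ge6^{-20}$, because then $\log(1/\varepsilon)<36$.

For $\varepsilon<6^{-20}$, take $\chi=\varepsilon^{1/10}\ge L^{-1/10}$. This value violates (13). It forms a contrast pair with $\omega=23/\log(1/(6\chi))\le460/\log(1/\varepsilon)$, and the claim follows. ∎

Condition (3) asks for relative accuracy even where the deficit is tiny, and an optimizer may be content with the objective function alone. The next result shows what this weaker demand costs.

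**Theorem 2 (Accuracy in the energy).** *Under the assumptions of Section 3, there are constants $c,C,\varepsilon_0>0$ such that the following hold for all $0<\varepsilon\le\varepsilon_0$ and $L\ge1/\varepsilon$.*

*(a) Under each of the three rules,*

$$
c\log^2\frac1\varepsilon\ \le\ m_{\rm en}(L,\varepsilon)\ \le\ C\log L\,\log\frac1\varepsilon.
$$

*(b) Under the root-sum-square rule, $m_{\rm en}(L,\varepsilon)\le C\log^2(1/\varepsilon)$, by a model that does not depend on $L$.*

*The models giving the upper bounds satisfy $\tilde E\ge E$ on every feasible layout.*

*Proof.* (a) By (12), the model of Proposition 2 has $0\le\tilde E(X)-E(X)\le3\varepsilon|X|$. Using it with $\varepsilon/3$ gives the upper bound.

For the lower bound, restrict a model satisfying (4) to its first $\ell=\lfloor\varepsilon^{-1/4}\rfloor$ planes. Take $\chi=\ell^{-1/10}$. For small $\varepsilon$, it forms a contrast pair with some $\omega\le460/\log\ell$. Suppose that $m\le\log^2\ell/(1840p)$. Proposition 1 then provides $X^+$ and $X^-$ on $\ell$ planes.

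Consider any union of rows on these planes that respects the minimum separation, and truncate it to $|y|\le pw$ for an integer $w$. This changes the true or predicted deficit of a number of turbines that stays bounded as $w\to\infty$. Divide (4) by $2w+1$ and pass to the limit. The true and predicted energies per lateral period then differ by at most $\varepsilon\ell$.

Apply this to $X^\pm$ with and without its last row, which affects no earlier plane. Subtraction gives

$$
\bigl|(1-\tilde\delta^\pm)^3-(1-\delta^\pm)^3\bigr|\le2\varepsilon\ell.
$$

Since $\tilde\delta^+\le\tilde\delta^-$, we conclude that

$$
(1-\delta^-)^3-(1-\delta^+)^3\le4\varepsilon\ell\le4\ell^{-3}.
$$

However, (7) gives $\delta^-\le(1-0.45\chi)\delta^+$ and $\ell^{-2}\le\delta^+\le1/2$. The left-hand side is therefore at least $\frac34(\delta^+-\delta^-)\ge\frac13\ell^{-2.1}$. For large $\ell$ this is a contradiction, so $m>\log^2\ell/(1840p)$.

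(b) Apply Proposition 2 with $\lceil1/\varepsilon\rceil$ in place of $L$, and use the resulting rows on a grid of any length. By (5), the values of $h$ at distance $t$ sum to $O(t^{-3})$ over a plane. Turbines more than $1/\varepsilon$ planes upwind therefore contribute at most $C_2\varepsilon^2$ to any load, for a constant $C_2$. Hence

$$
\tilde S_c\le S_c\le\frac{\tilde S_c}{1-\varepsilon}+C_2\varepsilon^2.
$$

The function $\psi$ is concave and vanishes at zero, so it is subadditive. It follows that

$$
\tilde\delta_c\le\delta_c\le\frac{\tilde\delta_c}{1-\varepsilon}+\sqrt{C_2}\,\varepsilon\le\tilde\delta_c+\bigl(2+\sqrt{C_2}\bigr)\varepsilon.
$$

Thus $0\le\tilde E(X)-E(X)\le3(2+\sqrt{C_2})\,\varepsilon|X|$. Dividing $\varepsilon$ by this constant completes the proof. ∎

The construction errs on the side that a dual bound needs, so certificates carry over from the model to the reference.

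**Corollary 1 (Certificates for the reference wake).** *Consider a site contained in an $L\times L$ square, $L\ge2$, with at most $N_{\max}$ turbines and a cubic power curve. Let the wind rose consist of finitely many scenarios, each satisfying the assumptions of Section 3. For $0<\varepsilon\le1/2$, there is an antitone model with linear propagation rows such that:*

*(a) it has $O(L^2\log L\,\log(1/\varepsilon))$ flow variables and rows per scenario, and $O(L^2\log^2(1/\varepsilon))$ under the root-sum-square rule;*

*(b) every upper bound on its optimal energy is an upper bound on the optimal energy of the reference;*

*(c) each of its optimal layouts is within $\varepsilon N_{\max}$ of optimal for the reference, in units of the expected free-stream power of one turbine.*

*Proof.* Give each scenario the rows used for the upper bounds in Theorem 2, taking the smaller of the two models under the root-sum-square rule. Those constructions need only $L\ge2$ and $\varepsilon\le1/2$.

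Add $L\max\{|r_-|,|r_+|\}$ columns without turbines on each side of the site, and set all layers to zero beyond them. Every route (8) between two cells of the site stays within this frame, so the predicted loads are unchanged. The framed grid has $O(L^2)$ cells, which gives (a).

Averaging over the scenarios, we have $E\le\tilde E\le E+\varepsilon N_{\max}$ on every feasible layout with at most $N_{\max}$ turbines. This gives (b) and (c). ∎

The power of a turbine is a non-increasing function of the single linear expression $\tilde S_c$. It can therefore enter a MILP through a piecewise-linear majorant, as in EndoWake, with an interpolation error that adds to $\varepsilon$. The upwind cuts also remain valid, since their proof uses only antitonicity and a non-decreasing power curve. We make no claim about the strength of the linear relaxation.

## 7 Conclusions

We asked how accurate an endogenous wake model can become while keeping a uniform, order-preserving stencil. For the Gaussian wake cut off outside a cone, any accuracy is attainable, and the cost is a growing number of variables per cell. In the ranges covered by Theorems 1 and 2, this number is $\Theta(\log L\,\log(1/\varepsilon))$ for the deficits, and $\Theta(\log^2(1/\varepsilon))$ for the energy under root-sum-square superposition. Linear rows with non-negative coefficients attain both orders. Wider stencils, nonlinear monotone rules and signed linear rules can save at most a constant factor in the number of layers.

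Three questions remain open. The first is the energy under the linear and product rules, for which our bounds match only when $L$ is polynomial in $1/\varepsilon$. The second concerns formulations outside our class. The lower bound does not cover general linear programs, nor models that treat the cells of a plane differently, as a multilevel summation scheme would (Greengard and Rokhlin, 1987). The third is practical: one could fit the coefficients of (9)–(10) numerically and measure how much of the calibration error a few layers remove.
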